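# Error-Feedback Exponential Tracking of Unknown Attractor Trajectories for the Kuramoto–Sivashinsky Equation with Uncertain Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global exponential tracking of trajectories on the attractor of the periodic Kuramoto–Sivashinsky equation is studied when the controller knows neither the reference nor the input delay. The actuators are finitely many trigonometric polynomials that include the first Fourier pair. The delay has a known but arbitrary upper bound and stays close to a known compact family of order-preserving delays, each determined by a finite segment of its past. Unknown constant, slowly varying, and order-preserving sinusoidal delays are covered. An exponent $\omega_*$ is defined from the delay-free linearized equation. Every positive decay rate below $\omega_*$ is attained, uniformly in the reference and with a linear gain from disturbances, by a controller that samples four scalar measurements of the tracking error. No rate above $\omega_*$ is attainable, even with full information and no delay. The condition $\omega_*>0$ follows from the spectral hypothesis of the existing predictor design, and it holds on every torus for six suitably chosen actuators. The controller parameters are obtained by compactness and are not explicit.

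## 1. Introduction

The periodic Kuramoto–Sivashinsky (KS) equation has a compact global attractor [9, 16, 26], which on large domains carries complicated dynamics. Synchronizing a controlled solution with a trajectory of this attractor is a nonautonomous stabilization problem. Under an input delay, each command must be matched to coefficients that the error equation will have only later.

Stabilization to nonstationary solutions by finitely many actuators was obtained locally for the Navier–Stokes equations in [3] and semiglobally for the KS equation in [24]. Local rapid output-feedback stabilization of the KS equilibrium is treated in [7], and delayed boundary control of the linear equation in [17]. The closest result is due to Cissé [8]. It gives global exponential tracking, uniform over the attractor, for a constant input delay and sufficiently many Fourier actuators. Its predictor needs the exact delay, the full error state, and a preview of the reference. Delay mismatch, unknown or time-varying delays, and output feedback are left open in [8].

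Delay uncertainty is better understood for ordinary differential equations. Periodic controllers tolerate arbitrarily large uncertain delays in linear plants [14, 22]. Delay-adaptive predictors for nonlinear plants appear in [4, 5], and absorbing sets are exploited for known delays in [18]. Regulation from the tracking error alone is available for linear parabolic equations with a finite-dimensional linear exosystem [20]. In the present problem, the unknown reference is itself a KS solution, and it enters the error equation as a coefficient. To my knowledge, no earlier result covers this situation.

Three contributions are made.

First, the conclusion of [8] is obtained from sampled measurements of the tracking error only. The reference is unknown, and the delay is an unknown function close to a *predictable family* (Definition 2.1). Disturbances and measurement noise enter with a linear gain.

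Second, the spectral hypothesis of [8] is replaced by a necessary and sufficient condition, $\omega_*>0$, for trigonometric actuators that include the first Fourier pair. The supremum of the attainable rates is $\omega_*$, both with this limited information and with full information and no delay.

Third, $\omega_*$ is estimated for Fourier actuators and is made arbitrarily large with six actuators on any torus. It is also shown that, on a torus of length $L>2\pi$, the restriction on the delay cannot simply be dropped.

The main new step is an identifiability property. A jump in the sine channel produces jumps in the first two time derivatives of the measured error. The first reveals the delay. The second reveals, through the convective term, the Cauchy data of the reference at the sensor.

Several other ingredients are borrowed. Four measurements at nearby points are known to determine KS solutions [11]. Alternating estimation and control phases, and selection from a finite family of controllers, follow the ideas of [14, 22, 23]. The amplitude update is a variant of the zooming strategy of [6, 21]. The remaining tools are credited where they are used.

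Section 2 states the problem. Section 3 constructs the controller and proves the main result, Theorem 3.9. Section 4 treats specific actuators and unpredictable delays, and Section 5 concludes.

**Notation.** Let $\mathbb T_L=\mathbb R/L\mathbb Z$. The space of real zero-mean functions in $L^2(\mathbb T_L)$ is $H$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The zero-mean periodic Sobolev spaces are $H^s$, and $V=H^2$, $X=H^{15/4}$. Set
$$A=-\partial_x^4-\partial_x^2,\qquad q_k=2\pi k/L,\qquad \lambda_k=q_k^2-q_k^4\le\tfrac14 .$$
The span of $\cos q_kx$ and $\sin q_kx$, $1\le k\le N$, is $H_N$, with orthogonal projection $P_N$. For a forcing term, $\|F\|_\infty$ is the norm in $L^\infty(0,T;H)$. The letter $C$ denotes a generic constant.

## 2. Problem Formulation

### 2.1. Plant, Actuators, and Delays

For $t\ge\tau$, consider
$$\dot u=Au-uu_x+BU(t-d(t))+h(t),\qquad B\xi=\sum_{j=1}^m\xi_jb_j. \tag{2.1}$$
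Throughout, the $b_j$ are zero-mean trigonometric polynomials, and
$$b_1=\sqrt{2/L}\,\cos q_1x,\qquad b_2=\sqrt{2/L}\,\sin q_1x. \tag{2.2}$$
The actuators of [8] correspond to $\operatorname{Ran}B=H_N$. The disturbance $h$ is measurable and locally bounded in $H$. The delay $d$ is measurable with values in $[0,D]$, where $D>0$ is known.

Commands issued before $\tau$ deliver the signal $f_\tau(t)=U(t-d(t))\mathbf 1_{\{t-d(t)<\tau\}}$. It is assumed that $f_\tau\in L^2(\tau,\tau+D;\mathbb R^m)$. For a constant delay, $\|f_\tau\|_{L^2}$ is the usual norm of the initial delay line.

**Definition 2.1.** A nonempty set $\mathcal D$ of continuous functions $\mathbb R\to[0,D]$ is a *predictable family* if:

1. it is invariant under time shifts and compact for locally uniform convergence;
2. $t\mapsto t-d(t)$ is strictly increasing for every $d\in\mathcal D$;
3. for some $\ell>0$, two members that agree on an interval $[s,s+\ell]$ agree on $[s,\infty)$.

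A measurable delay with values in $[0,D]$ is *$(\delta,T)$-close to $\mathcal D$* if, on each interval of length $T$, it differs by at most $\delta$ from some member of $\mathcal D$. The member may depend on the interval.

The constants in $[0,D]$ form a predictable family. The delays close to it include those that drift slowly across all of $[0,D]$ with a small measurable jitter.

A larger family consists of all $d:\mathbb R\to[0,D]$ with $\dot d\le1$ that extend holomorphically to a fixed horizontal strip with a fixed bound. Properties 1–3 follow from Montel's theorem and the identity theorem. Such families contain sinusoidal delays with unknown mean, amplitude, phase, and bounded frequency, which need not vary slowly.

### 2.2. Tracking Dynamics and Measurements

The unforced equation has a global attractor $\mathscr A\subset H$. It is compact, invariant, bounded in every $H^s$, and contains $0$ [9, 16, 26]. Let $u_a$ be the unforced solution with $u_a(0)=a\in\mathscr A$, and set
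$$C_{\mathscr A}=\tfrac12\sup_{a\in\mathscr A}\|a_x\|_{L^\infty},\qquad \Lambda=\tfrac14+C_{\mathscr A}.$$
The reference $u_{\rm ref}$ is any complete trajectory in $\mathscr A$, and $w=u-u_{\rm ref}$. After a time shift, the rescaled error $v=w/\rho$ satisfies
$$\dot v=Av-\partial_x\big(u_av+\tfrac\rho2v^2\big)+F,\qquad v(0)=v_0, \tag{2.3}$$
where $\rho F$ is the total forcing. The value $\rho=0$ is also allowed and gives the linearized equation. For $v_0\in H$ and $F\in L^2(0,T;H)$, the standard Galerkin argument gives a unique solution in $C([0,T];H)\cap L^2(0,T;V)$ with $\dot v\in L^2(0,T;V')$.

Let $J_0\varphi=(\varphi,\varphi_x,\varphi_{xx},\varphi_{xxx})(0)$. The measurement is
$$y(t)=Jw(t)+e(t)\in\mathbb R^4, \tag{2.4}$$
where the noise $e$ is locally bounded and $J$ is close to $J_0$ in $\mathcal L(X,\mathbb R^4)$. Since $X\subset C^{3,1/4}$, one may take difference quotients of the values of $w$ at four nearby equally spaced points. One may also take $J=J_0P_K$ with $K$ large, which is bounded on $H$.

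### 2.3. Control Objective

The controller may depend on $L$, $B$, $D$, $\mathcal D$, and the desired rate $\omega$. During operation it receives only samples of $y$. In the absence of disturbances, it must ensure
$$\|w(t)\|+|U(t)|\le Me^{-\omega(t-\tau)}\big(\|w(\tau)\|+\|f_\tau\|_{L^2}\big),\qquad t\ge\tau, \tag{2.5}$$
with $M$ independent of the initial time, the initial data, the reference, and the delay. For a constant delay, integrating the bound on $U$ over the delay line gives the augmented-state estimate of [8].

## 3. Probing–Steering Design

The controller works in periods of fixed length. In each period it sends a probe, compares the response with finitely many stored records, and sends the steering command attached to the nearest record. Both signals are multiplied by an amplitude, which is updated at the end of the period.

### 3.1. Preliminary Estimates

**Lemma 3.1.** *Solutions of (2.3) on $[0,T]$, with $a\in\mathscr A$ and $\rho\ge0$, have the following properties.*

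*(i) $\|v(t)\|\le e^{\Lambda t}\big(\|v_0\|+\int_0^t\|F\|\big)$.*

*(ii) If $\rho(\|v_0\|+\|F\|_\infty)\le r$ and $s<4$, then $v\in C((0,T];H^s)$ and*
$$\|v(t)\|_{H^s}\le C(r,s,t_0,T)\,(\|v_0\|+\|F\|_\infty),\qquad 0<t_0\le t\le T.$$
*If $F$ takes values in $\operatorname{Ran}B$, this holds for every $s$.*

*(iii) Suppose that $a_n\to a$, $\rho_n\to\rho$, $v_{0,n}\rightharpoonup v_0$ in $H$, and $F_n\to F$ weakly-$*$ in $L^\infty(0,T;H)$. Then $v_n(t)\to v(t)$ in $X$ for every $t\in(0,T]$.*

*Proof.* Part (i) follows from
$$\tfrac12\tfrac{d}{dt}\|v\|^2=\langle Av,v\rangle-\tfrac12\int(u_a)_xv^2+\langle F,v\rangle .$$

For (ii), put $\beta=u_a+\rho v/2$, which is bounded in $H$ by (i). Use Duhamel's formula on successively smaller intervals, together with
$$\|e^{tA}\|_{H^k\to H^s}\le Ct^{-(s-k)/4}\quad(s\ge k),\qquad \|(\beta v)_x\|_{H^{-2}}\le C\|\beta\|\|v\|,$$
$$\|(\beta v)_x\|_{H^{k-1}}\le C\|\beta\|_{H^k}\|v\|_{H^k}\quad(k\ge1).$$
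This gives first the $H^1$ bound and then the $H^s$ bounds for $s<4$. If $F\in\operatorname{Ran}B$, then $F$ is bounded in every $H^k$, and the iteration continues.

For (iii), the energy identity bounds $v_n$ in $L^\infty H\cap L^2V$, and the equation then bounds $\dot v_n$ in $L^2V'$. By the Aubin–Lions lemma, subsequences converge in $L^2H\cap C([0,T];V')$. Each limit solves (2.3) and therefore equals $v$. Interpolation with (ii) gives convergence in $X$. ∎

The next lemma is a form of the four-node property [11]. Its proof uses the Gevrey method of [12]; see also [10].

**Lemma 3.2.** *Let $I$ be an open interval.*

*(i) Let $v,\tilde v$ solve (2.3) on $I$ with the same $a,\rho$ and with $F=0$. If $J_0v=J_0\tilde v$ on $I$, then $v=\tilde v$ on $I$.*

*(ii) Let $\psi$ be a smooth solution of $\dot\psi=A\psi-(\beta\psi)_x$ on $I$, where $\beta$ is smooth and takes values in $\mathscr A$ or in $-\mathscr A$. If $J_0\psi=0$ on $I$, then $\psi=0$ on $I$.*

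*Proof.* In (i), $\psi=v-\tilde v$ solves the equation of (ii) with the smooth coefficient $\beta=u_a+\rho(v+\tilde v)/2$. In both cases, suppose that $\partial_x^j\psi(t,0)=0$ on $I$ for $j\le k+3$. Applying $\partial_x^k$ to the equation gives the same for $j=k+4$. Hence $\psi(t)$ vanishes to infinite order at $0$, and it suffices to prove spatial analyticity.

Let $|\psi|_r^2=\sum_{k\in\mathbb Z}(1+q_k^2)e^{2r|q_k|}|\hat\psi_k|^2$. Then $|\beta\psi|_r\le C|\beta|_r|\psi|_r$ uniformly in $r\ge0$. With $r=t-t_0$, Galerkin approximations satisfy
$$\tfrac d{dt}|\psi|_r^2\le C(1+|\beta|_r^2)|\psi|_r^2,$$
because $|q|+2q^2-q^4$ is bounded above.

For $\beta=\psi/2$, this bounds $|\psi|_r$ for a time depending only on $\|\psi(t_0)\|_{H^1}$. Thus unforced KS solutions are analytic in $x$. This settles (i) for $\rho>0$, since $u_a+\rho v$ and $u_a+\rho\tilde v$ are such solutions. By invariance, $\mathscr A$ is bounded in $|\cdot|_{r_0}$ for some $r_0>0$. The same inequality then gives analyticity in (ii), and in (i) for $\rho=0$. ∎

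The following bound does not depend on the initial state. It uses Goodman's moving background function [16]; for the related backward blow-up, see [19].

**Lemma 3.3.** *There is $R_0=R_0(L)>0$ such that every solution of $\dot u=Au-uu_x+h$ on $[0,1]$ satisfies*
$$\|u(1)\|\le R_0+\int_0^1\|h\|.$$
*In particular, $\|a\|\le R_0$ on $\mathscr A$.*

*Proof.* Let $\alpha\ge2$. Rescale a fixed smooth bump to obtain $\chi\ge0$ with integral one, supported in an arc of length $\varepsilon=\min\{L,1/L\}/\alpha$. Define $\Phi\in H$ by $\Phi'=2\alpha(1-L\chi)$. Then $\|\Phi\|+\|A\Phi-\Phi\Phi'\|\le C\alpha^5$. For $v\in V$,
$$\int\chi v^2-\Big(\int\chi v\Big)^2\le\varepsilon\|v_x\|^2,\qquad \langle\Phi',v\rangle=-2\alpha L\int\chi v .$$
Since $\alpha L\varepsilon\le1$ and $\|v_{xx}\|^2-2\|v_x\|^2\ge-\|v\|^2$, it follows that
$$-\langle Av,v\rangle+\tfrac12\int\Phi'v^2+\frac{\langle\Phi',v\rangle^2}{4\alpha L}\ge(\alpha-1)\|v\|^2. \tag{3.1}$$
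The same holds for every translate $\Phi_\xi=\Phi(\cdot-\xi)$.

Let $\xi$ solve the Lipschitz equation $\dot\xi=-\langle\Phi_\xi',u\rangle/(4\alpha L)$, and put $v=u-\Phi_\xi$. Then $\langle\Phi_\xi',u\rangle=\langle\Phi_\xi',v\rangle$ and
$$\dot v=Av-(\Phi_\xi v)_x-vv_x+\dot\xi\,\Phi_\xi'+A\Phi_\xi-\Phi_\xi\Phi_\xi'+h.$$
Testing with $v$ and using (3.1) gives, for $s<t$,
$$\|u(t)\|\le e^{-(\alpha-1)(t-s)}\|u(s)\|+C\alpha^5+\int_s^t\|h\|.$$
Apply this on $I_k=[2^{-k-1},2^{-k}]$ with $\alpha-1=6\cdot2^{k+1}$. The bounded sequence $S_k=\|u(2^{-k})\|$ satisfies $S_k\le2^{-6}S_{k+1}+C2^{5k}+\int_{I_k}\|h\|$. Iteration gives $S_0\le2C+\int_0^1\|h\|$. ∎

Set $R=4R_0$. The last preliminary is approximate controllability by the Agrachev–Sarychev method [1], which was applied to the KS equation by Gao [13]. The version needed here is proved by the scaling argument of [15].

**Lemma 3.4.** *For $u_0,u_1\in H$ and $\varepsilon>0$, some piecewise constant force with values in $H_1$ steers the KS equation from $u_0$ to within $\varepsilon$ of $u_1$ in a time less than $\varepsilon$.*

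*Proof.* Let $\zeta,\eta\in H$ be trigonometric polynomials. Let $u^\theta$ start from $u_0+\theta^{-1/2}\zeta$ under the constant force $\eta/\theta$. Then
$$u^\theta(\theta)-\theta^{-1/2}\zeta\to u_0+\eta-\zeta\zeta_x\quad\text{in }H\text{ as }\theta\to0. \tag{3.2}$$
To see this, take a smooth $\tilde u_0\in H$ and set $\bar u=\tilde u_0+\theta^{-1/2}\zeta+(t/\theta)(\eta-\zeta\zeta_x)$. On $[0,\theta]$, both $\|\bar u_x\|_{L^\infty}$ and the residual of $\bar u$ in the forced equation are $O(\theta^{-1/2})$. The energy estimate for the difference gives $\limsup\|u^\theta(\theta)-\bar u(\theta)\|\le\|u_0-\tilde u_0\|$, and (3.2) follows.

Let $\mathcal E$ be the set of $\eta\in H$ for which the lemma holds with $u_1=u_0+\eta$, for all $u_0$ and $\varepsilon$. This set is closed and stable under addition. By (3.2) with $\zeta=0$, it contains $H_1$.

Suppose that $H_n\subset\mathcal E$ and $\zeta\in H_n$. Approximately add $\theta^{-1/2}\zeta$, evolve freely for time $\theta$, and approximately subtract $\theta^{-1/2}\zeta$. By (3.2) and continuity of the flow, $-\zeta\zeta_x\in\mathcal E$. Apply this to
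$$\zeta_1=c\cos(q_nx+\phi)+\cos q_1x,\qquad \zeta_2=c\sin(q_nx+\phi)-\sin q_1x.$$
The sum of the two increments is $cq_{n+1}\sin(q_{n+1}x+\phi)$, with $c,\phi$ arbitrary. Hence $H_{n+1}\subset\mathcal E$, and $\mathcal E=H$. ∎

### 3.2. The Critical Decay Rate

Let $\Pi$ subtract the spatial mean. The adjoint of the linearized equation is
$$-\dot\varphi=A\varphi+\Pi(u_a\varphi_x). \tag{3.3}$$
In reversed time, its solutions satisfy Lemma 3.1 with $F=0$, with bounds and convergence in every $H^s$. The proof is the same.

Call a solution *invisible* if $B^*\varphi\equiv0$, and define
$$\sigma(T)=\sup\{\|\varphi(0)\|:\ a\in\mathscr A,\ \varphi\text{ invisible on }[0,T],\ \|\varphi(T)\|\le1\}.$$
Then $\sigma(T)\le e^{\Lambda T}$, and $\sigma(T+T')\le\sigma(T)\sigma(T')$ by invariance of $\mathscr A$. By subadditivity, the limit
$$\omega_*=\lim_{T\to\infty}\frac{-\log\sigma(T)}T=\sup_{T>0}\frac{-\log\sigma(T)}T\in[-\Lambda,+\infty] \tag{3.4}$$
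exists. It depends only on $L$ and $B$.

The next result is a nonautonomous analogue of the Fattorini–Hautus test [2]; compare also the weak observability inequalities of [27]. Its second part uses a normalization familiar from dichotomy theory [25].

**Proposition 3.5.** *(i) For (2.3) with $\rho=0$ and $F=Bf$, the infimum of $\|v(T)\|$ over piecewise constant $f$ is at most $\sigma(T)\|v_0\|$.*

*(ii) One has $\omega_*>0$ if and only if, for every $a\in\mathscr A$, the only bounded invisible solution on $[0,\infty)$ is zero.*

*Proof.* (i) By duality,
$$\langle v(T),\varphi(T)\rangle=\langle v_0,\varphi(0)\rangle+\int_0^Tf\cdot B^*\varphi.$$
Thus the orthogonal complement of the space reachable from zero consists of the terminal values of invisible solutions. The infimum is therefore the supremum of $\langle v_0,\varphi(0)\rangle$ over invisible $\varphi$ with $\|\varphi(T)\|\le1$.

(ii) If $\omega_*>0$ and $\varphi$ is bounded and invisible, then $\|\varphi(t)\|\le\sigma(T)\|\varphi(t+T)\|\to0$ as $T\to\infty$.

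If $\omega_*\le0$, then $\sigma\ge1$. Choose invisible $\varphi_n$ on $[0,n]$ with $\|\varphi_n(n)\|\le1$ and $\|\varphi_n(0)\|\ge1/2$, and let $m_n=\max\|\varphi_n\|$. If $(m_n)$ is bounded, put $s_n=0$. Otherwise pass to a subsequence with $m_n\to\infty$, and let $s_n$ be a maximum point; then $m_n\le e^{\Lambda(n-s_n)}$.

In both cases $n-s_n\to\infty$. The functions $\varphi_n(s_n+\cdot)/m_n$ are bounded by one, and their norms at time zero are bounded below. Smoothing and compactness of $\mathscr A$ give a nonzero bounded invisible limit on $[0,\infty)$. ∎

### 3.3. Identification of the Delay and the Reference

Fix a predictable family $\mathcal D$ and a rate $0<\omega<\omega_*$. Set
$$T_0=\ell+D,\qquad T_1=T_0+D+1,\qquad T_2=T_1+D,\qquad T_3=T-D-1 .$$
By (3.4), the period $T$ can be chosen so that $T_3\ge T_2+1$ and
$$\gamma:=e^{-\omega T}\le\tfrac12,\qquad e^{\Lambda(T_2+D+1)}(1+T_2)\,\sigma(T_3-T_2)<\gamma/2. \tag{3.5}$$

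A *scenario* is an element $p=(a,d,\rho,v_0)$ of
$$\mathcal P=\mathscr A\times\mathcal D\times[0,R]\times\{v_0\in H:\|v_0\|\le1\}.$$
The last factor carries the weak topology, so $\mathcal P$ is compact and metrizable. A *steering command* is a piecewise constant function $g:\mathbb R\to\mathbb R^m$ that vanishes outside $[T_1,T_3)$.

Enumerate the rationals of $(0,T_0)$ as $(s_i)_{i\ge1}$. With $\mathbf e_2$ the second basis vector of $\mathbb R^m$, define the ideal probe
$$\pi(s)=\mathbf e_2\sum_{i\ge1}2^{-i}\mathbf 1_{[s_i,T_0)}(s).$$
The controller will use only a partial sum. Let $v_p^g$ solve (2.3) with $F(t)=B(\pi+g)(t-d(t))$. The *record* $y_p=J_0v_p^g|_{(0,T_1)}$ does not depend on the steering command $g$.

**Proposition 3.6.** *If two scenarios $p,p'$ have the same $\rho$ and the same record, then $v_p^g(T)=v_{p'}^g(T)$ for every steering command $g$.*

*Proof.* The map $\vartheta(t)=t-d(t)$ is an increasing homeomorphism of $\mathbb R$. On $(0,T_1)$,
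$$\dot v=E+b_2f,\qquad E=Av-\partial_x\big(u_av+\tfrac\rho2v^2\big),\qquad f=\mathbf e_2\cdot(\pi\circ\vartheta).$$
The function $f$ has one-sided limits everywhere. It jumps by $2^{-i}$ at $\theta_i=\vartheta^{-1}(s_i)$ and by $-1$ at $\vartheta^{-1}(T_0)$, and it is continuous elsewhere. By Lemma 3.1, $E$ is continuous in every $H^s$. Hence $v$ has one-sided derivatives $\dot v_\pm(t)=E(t)+b_2f(t\pm)$ in every $H^s$.

*The delay.* One has
$$(\dot y_p)_+(t)-(\dot y_p)_-(t)=\big(f(t+)-f(t-)\big)J_0b_2,\qquad J_0b_2\neq0.$$
The jump sizes are distinct, so the record determines every $\theta_i$. By density, it determines $\vartheta^{-1}$ on $[0,T_0]$. Thus $d=d'$ on $I=\vartheta^{-1}([0,T_0])$. This interval lies in $[0,T_1-1]$ and has length at least $T_0-D=\ell$. By predictability, $d=d'$ at all later times. The two scenarios therefore have the same $f$ and the same $J_0E$.

*The reference.* The chain rule gives
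$$\dot E_\pm=A\dot v_\pm-\partial_x\big((u_a+\rho v)\dot v_\pm\big)-\partial_x(\dot u_av).$$
Consequently,
$$2^iJ_0(\dot E_+-\dot E_-)(\theta_i)=J_0Ab_2-J_0\partial_x\big(b_2\,(u_a+\rho v)(\theta_i)\big). \tag{3.6}$$
Since $b_2(0)=0$, Leibniz's rule gives, for smooth $\psi$ and $k=0,\dots,3$,
$$(b_2\psi)^{(k+1)}(0)=(k+1)b_2'(0)\psi^{(k)}(0)+\sum_{j<k}\binom{k+1}{j}b_2^{(k+1-j)}(0)\psi^{(j)}(0).$$
As $b_2'(0)\ne0$, this triangular system recovers $J_0\psi$ from $J_0\partial_x(b_2\psi)$. Hence (3.6) determines $J_0u_a(\theta_i)+\rho y_p(\theta_i)$, and therefore $J_0u_a(\theta_i)$.

The points $\theta_i$ are dense in $I$, so $J_0u_a=J_0u_{a'}$ on $I$. Lemma 3.2(i), applied with the zero reference and $\rho=1$, gives $u_a=u_{a'}$ on $I$, and hence at all later times.

*The error.* On $(T_1-1,T_1)$, the two rescaled errors solve the same unforced equation and have the same output. They coincide by Lemma 3.2(i). At time $T_1$, the states, the future references, and the future delays therefore agree. Forward uniqueness completes the proof. ∎

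### 3.4. Contraction over One Period

Exact identification is now replaced by a finite test that tolerates errors.

**Proposition 3.7.** *There exist a partial sum $\hat\pi$ of $\pi$, a finite set $\Sigma_1\subset(0,T_1)$, vectors $\xi_1,\dots,\xi_Q$, steering commands $g_1,\dots,g_Q$, and $\delta_1>0$ with the following property.*

*Consider (2.1) and (2.4) on $[0,T]$, with zero input history and any reference in $\mathscr A$. Let $0<\rho\le R$, let the delay be within $\delta_1$ of a member of $\mathcal D$ on $[0,T]$, and suppose that*
$$\|w(0)\|\le\rho,\qquad \|J-J_0\|\le\delta_1,\qquad \sup\|h\|+\sup|e|\le\delta_1\rho .$$
*Apply $U=\rho(\hat\pi+g_i)$, where $\xi_i$ is a stored vector nearest to $\big(\rho,(y(\theta)/\rho)_{\theta\in\Sigma_1}\big)$ in the maximum norm. Then $\|w(T)\|\le\gamma\rho$.*

The rule is causal, because steering commands vanish before $T_1$.

*Proof. Step 1: each scenario can be steered.* Fix $p\in\mathcal P$. Every piecewise constant input $f$ vanishing outside $[T_2,T_3)$ is delivered by the steering command $g=f\circ\vartheta^{-1}$. Moreover, $\|v_p^g(T_2)\|\le e^{\Lambda T_2}(1+T_2)$.

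If $\rho=0$, apply Proposition 3.5(i) on $[T_2,T_3]$ and Lemma 3.1(i) on $[T_3,T]$. By (3.5), some $g$ gives $\|v_p^g(T)\|<\gamma/2$.

If $\rho>0$, then $u_a+\rho v$ solves the forced KS equation. Lemma 3.4 steers it from time $T_2$ arbitrarily close to $u_a(T_2)$ in an arbitrarily short time. Continuity of $u_a$ and Lemma 3.1(i) then make $\|v_p^g(T)\|$ arbitrarily small.

Thus the sets $O_g=\{p:\|v_p^g(T)\|<\gamma/2\}$ cover $\mathcal P$. The bounded function $\pi+g$ has countably many discontinuities, and $\vartheta$ is injective. Hence, if measurable delays $d_n$ converge uniformly on $[0,T]$ to $d\in\mathcal D$, then
$$(\pi+g)(t-d_n(t))\to(\pi+g)(t-d(t))\quad\text{for almost every }t\in[0,T]. \tag{3.7}$$
By Lemma 3.1(iii), the map $p\mapsto v_p^g(t)\in X$ is continuous for each $t>0$. The sets $O_g$ are therefore open, and a finite set $\mathcal G$ of commands gives a subcover.

*Step 2: finitely many samples select a command.* For finite $\Sigma_1\subset(0,T_1)$, write $\Xi(p)=(\rho,(y_p(\theta))_{\theta\in\Sigma_1})$. There exist $\Sigma_1$ and $\varepsilon>0$ such that
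$$\text{for each }p\text{ there is }g\in\mathcal G\text{ with }\{p':|\Xi(p')-\Xi(p)|_\infty\le\varepsilon\}\subset O_g. \tag{3.8}$$
Suppose otherwise. Take $\varepsilon=1/n$, and let $\Sigma_1$ consist of the first $n$ terms of a dense sequence. There are then scenarios $p_n$ and, for every $g\in\mathcal G$, scenarios $p_n^g\notin O_g$ with $|\Xi(p_n^g)-\Xi(p_n)|_\infty\le1/n$.

Along a subsequence, $p_n\to p$ and $p_n^g\to p^g\notin O_g$ for all $g\in\mathcal G$. Each $p^g$ has the same $\rho$ and the same record as $p$. Proposition 3.6 gives $p\notin O_g$ for all $g\in\mathcal G$, a contradiction.

Choose a finite $\varepsilon/3$-net $\xi_i=\Xi(p_i)$ of $\Xi(\mathcal P)$, and let $g_i$ be given by (3.8) for $p_i$. If a data vector is within $\varepsilon/3$ of $\Xi(p)$, then any nearest $\xi_i$ is within $\varepsilon$ of $\Xi(p)$. Hence $p\in O_{g_i}$.

*Step 3: perturbations.* For $p\in\mathcal P$ and $g\in\mathcal G$, let $\tilde v$ solve (2.3) with the same $a,\rho,v_0$ and with
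$$F(t)=B(\pi+g)(t-\tilde d(t))+F_1(t),$$
where $\tilde d$ is measurable. As $\sup_{[0,T]}|\tilde d-d|+\|F_1\|_\infty\to0$,
$$\max_{t\in\Sigma_1\cup\{T\}}\|\tilde v(t)-v_p^g(t)\|_X\to0\quad\text{uniformly in }p\text{ and }g. \tag{3.9}$$
Indeed, along a violating sequence one may fix $g$ and assume that $p_n\to p$. By (3.7) and Lemma 3.1(iii), both $\tilde v_n(t)$ and $v_{p_n}^g(t)$ then tend to $v_p^g(t)$.

The actual rescaled error $w/\rho$ has the form $\tilde v$, with $F_1=h/\rho+B(\hat\pi-\pi)(t-\tilde d(t))$. The partial sums of $\pi$ converge uniformly. Moreover, $v_p^g(\theta)$ is bounded in $X$ uniformly over $p$ and $\theta\in\Sigma_1$. Take $\hat\pi$ long enough and $\delta_1$ small enough. By (3.9), the measured data are then within $\varepsilon/3$ of $\Xi(p)$, and $\|\tilde v(T)-v_p^{g_i}(T)\|\le\gamma/2$. Step 2 gives $\|\tilde v(T)\|\le\gamma$. ∎

Proposition 3.7 requires the amplitude to dominate the error. The next inequality controls the error when it does not.

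**Proposition 3.8.** *For each $r>0$, there exist $c_0>0$ and a finite set $\Sigma$ with $\Sigma_1\subset\Sigma\subset(0,T)$ such that every solution $w$ of (2.3) with $a\in\mathscr A$, $\rho=1$, and $\|w(0)\|+\|F\|_\infty\le r$ satisfies*
$$\|w(T)\|\le\tfrac\gamma4\|w(0)\|+c_0\Big(\|F\|_\infty+\max_{\theta\in\Sigma}|J_0w(\theta)|\Big).$$

*Proof.* Suppose that $(w_n,F_n)$ violates the inequality with $c_0=n$ and with increasing finite sets whose union is dense in $(0,T)$. Put $\rho_n=\|w_n(0)\|+\|F_n\|_\infty\in(0,r]$ and $v_n=w_n/\rho_n$.

The norms $\|v_n(T)\|$ are bounded by Lemma 3.1(i). Hence $\|F_n\|_\infty/\rho_n\to0$, $\|v_n(0)\|\to1$, and $J_0v_n\to0$ on a dense set of times. By Lemma 3.1(iii), a subsequence converges to an unforced solution $v$ of (2.3), for some $a\in\mathscr A$ and $\rho\in[0,r]$. It satisfies $J_0v=0$ on $(0,T)$ and $\|v(T)\|\ge\gamma/4$. This contradicts Lemma 3.2(i) with $\tilde v=0$. ∎

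### 3.5. Exponential Stability of the Closed-Loop System

Let $c_g=\max_i\sup_s\|B(\hat\pi+g_i)(s)\|$. Take $\Sigma$ and $c_0$ from Proposition 3.8 with $r=R/\gamma+c_gR$. Set $t_n=\tau+D+nT$, and choose any $\rho_0\in[0,R]$.

The controller sends $U=0$ on $[\tau,t_0)$ and
$$U(t)=\rho_n(\hat\pi+g_{i_n})(t-t_n),\qquad t\in[t_n,t_{n+1}). \tag{3.10}$$
The index $i_n$ is selected from $\rho_n$ and the samples $y(t_n+\theta)$, $\theta\in\Sigma_1$, as in Proposition 3.7. Ties are resolved by the least index, and $i_n=1$ if $\rho_n=0$. With $Y_n=\max_{\theta\in\Sigma}|y(t_n+\theta)|$, the amplitude is updated by
$$\rho_{n+1}=\begin{cases}\gamma\rho_n,&Y_n\le\Theta\rho_n,\\ \min\{R,KY_n\},&Y_n>\Theta\rho_n.\end{cases} \tag{3.11}$$
The second alternative is called a *reset*. The constants $\Theta,K\ge1$ are fixed below. Write $\rho(t)=\rho_n$ on $[t_n,t_{n+1})$ and $\rho(t)=\rho_0$ before $t_0$.

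**Theorem 3.9 (Uniform exponential tracking and optimal rate).** *Let $L>0$, let the actuators be zero-mean trigonometric polynomials satisfying (2.2), and let $\omega_*$ be given by (3.4).*

*(i) Let $0<\omega<\omega_*$, let $D>0$, and let $\mathcal D$ be a predictable family. There exist a controller (3.10)–(3.11), with period $T$, and constants $M,\delta>0$ with the following property. Take any initial time, any reference in $\mathscr A$, any delay that is $(\delta,T)$-close to $\mathcal D$, any sensor with $\|J-J_0\|\le\delta$, and any data $w(\tau)\in H$, $f_\tau\in L^2$, $\rho_0\in[0,R]$. Then the closed loop has a unique global solution, and for $t\ge\tau$,*
$$\begin{aligned}\|w(t)\|+|U(t)|+\rho(t)\le{}&Me^{-\omega(t-\tau)}\big(\|w(\tau)\|+\|f_\tau\|_{L^2}+\rho_0\big)\\&+M\sup_{\tau\le s\le t}e^{-\omega(t-s)}\big(\|h(s)\|+|e(s)|\big).\end{aligned} \tag{3.12}$$

*(ii) Conversely, let $M,\omega>0$. Suppose that for each $a\in\mathscr A$ and each sufficiently small $w(0)$, there is $f\in L^2_{\rm loc}$ such that the solution of (2.3) with $\rho=1$ and $F=Bf$ satisfies $\|w(t)\|\le Me^{-\omega t}\|w(0)\|$ for $t\ge0$. Then $\omega\le\omega_*$.*

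*In particular, for delays in a predictable family, objective (2.5) is attainable at some positive rate if and only if $\omega_*>0$. The supremum of the attainable rates is then $\omega_*$.*

*Proof of (i).* On each of the intervals $[t_n,t_n+T_1)$ and $[t_n+T_1,t_{n+1})$, the command is piecewise constant and is fixed at the left endpoint. Existence and uniqueness follow by induction, and Lemma 3.1(ii) shows that the samples are defined.

The command vanishes during the last $D+1$ time units of each period. Each period therefore starts with an empty delay line, and the plant receives no input during its last time unit. By invariance of $\mathscr A$ and $\mathcal D$, Propositions 3.7 and 3.8 apply to every period.

*Step 1: one-period inequalities.* Put $x_n=\|w(t_n)\|$ and $\nu_n=\sup\|h\|+\sup|e|$, with suprema over $[t_n,t_{n+1})$. Lemma 3.3 gives
$$x_{n+1}\le R/2+\nu_n. \tag{3.13}$$

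Suppose first that $x_n+\nu_n\le R/\gamma$. By Lemma 3.1(ii),
$$\max_{\theta\in\Sigma}\|w(t_n+\theta)\|_X\le c_1(x_n+\rho_n+\nu_n)$$
for a uniform constant $c_1$. Fix $\delta=\min\{1,\delta_1,\gamma/(4c_0c_1)\}$. At the sampling times, $|J_0w|\le Y_n+\nu_n+\delta\|w\|_X$. Proposition 3.8 then gives a constant $c\ge2$, independent of $\Theta$ and $K$, such that
$$x_{n+1}\le\tfrac\gamma2x_n+c(\rho_n+Y_n+\nu_n) \tag{3.14}$$
and $Y_n\le c(x_n+\rho_n+\nu_n)$.

If instead $x_n+\nu_n>R/\gamma$, then (3.14) follows from (3.13), and $R\le x_n+\nu_n$. Thus (3.14) always holds, and so does
$$\min\{R,Y_n\}\le c(x_n+\rho_n+\nu_n). \tag{3.15}$$

Set
$$\Theta=3c,\qquad c_2=2c(1+\Theta)/\gamma,\qquad K=2c_2.$$
If $x_n\le\rho_n$ and $\nu_n\le\delta\rho_n$, then $x_n+\nu_n\le2R\le R/\gamma$, and so $Y_n\le\Theta\rho_n$. Together with Proposition 3.7, this gives
$$\rho_n>0,\quad x_n\le\rho_n,\quad \nu_n\le\delta\rho_n\quad\Longrightarrow\quad x_{n+1}\le\rho_{n+1}=\gamma\rho_n. \tag{3.16}$$

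*Step 2: the error is controlled by the amplitude.* Define $G_0=x_0+\rho_0$ and $G_{n+1}=\max\{\gamma G_n,\nu_n\}$. The following bounds are proved by induction:
$$x_n\le c_2(G_n+\rho_n), \tag{3.17}$$
$$x_{n+1}\le c_2G_{n+1}+\rho_{n+1}/2\quad\text{after a reset}. \tag{3.18}$$
The first is clear for $n=0$. Assume it for $n$. Without a reset, (3.14) gives
$$x_{n+1}\le\tfrac{c_2}2(G_{n+1}+\rho_{n+1})+\tfrac{c(1+\Theta)}\gamma\rho_{n+1}+cG_{n+1}\le c_2(G_{n+1}+\rho_{n+1}).$$
After a reset to $R$, (3.18) follows from (3.13). After a reset to $KY_n$, one has $\rho_n\le Y_n$. Since $c_2\ge4c$, (3.14) gives
$$x_{n+1}\le(\tfrac{c_2}2+c)G_{n+1}+(\tfrac{c_2}2+2c)Y_n\le c_2G_{n+1}+\rho_{n+1}/2 .$$
Finally, (3.18) implies (3.17) at $n+1$.

*Step 3: the amplitude decays.* Set $c_3=\max\{2c_2,1/\delta\}$ and $c_4=Kc(c_2+1)(c_3+1)/\gamma$. For every $n$,
$$\rho_n\le c_4G_n,\qquad\text{and}\qquad\big(\rho_n\le c_3G_n\ \text{ or }\ x_n\le\rho_n\big). \tag{3.19}$$
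This is clear for $n=0$. Assume it for $n$, and distinguish three cases.

- Suppose that $\gamma\rho_n>c_3G_{n+1}$. Then $\rho_n>c_3G_n$, so $x_n\le\rho_n$. Also $\nu_n\le G_{n+1}\le\delta\rho_n$. By (3.16), $x_{n+1}\le\rho_{n+1}=\gamma\rho_n\le c_4G_{n+1}$.
- Suppose that $\gamma\rho_n\le c_3G_{n+1}$ and no reset occurs. Then $\rho_{n+1}\le c_3G_{n+1}$.
- Suppose that $\gamma\rho_n\le c_3G_{n+1}$ and a reset occurs. By (3.15) and (3.17),
$$\rho_{n+1}\le Kc\big(c_2G_n+(c_2+1)\rho_n+\nu_n\big)\le c_4G_{n+1}.$$
If $\rho_{n+1}>c_3G_{n+1}$, then (3.18) gives $x_{n+1}\le\rho_{n+1}$.

This proves (3.19). Combining it with (3.17) gives
$$x_n+\rho_n\le CG_n\le C\Big(\gamma^nG_0+\max_{k<n}\gamma^{n-1-k}\nu_k\Big).$$
Lemma 3.1(i) bounds $w$ on $[\tau,t_0]$ in terms of $w(\tau)$, $f_\tau$, and $h$. Within a period, it bounds $w$ in terms of $x_n$, $\rho_n$, and $h$. Since $|U|\le C\rho_n$ and $\gamma=e^{-\omega T}$, estimate (3.12) follows. Taking $\rho_0=0$ and $h=e=0$ gives (2.5).

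*Proof of (ii).* Fix $S>0$, and let $\varphi$ be invisible on $[0,S]$ with $\|\varphi(S)\|\le1$ and $\varphi(0)\ne0$. Take $w(0)=\varepsilon\varphi(0)/\|\varphi(0)\|$ and a corresponding input $f$. Since $B^*\varphi=0$, the input disappears from
$$\tfrac d{dt}\langle w,\varphi\rangle=\tfrac12\int w^2\varphi_x .$$
Therefore
$$\varepsilon\|\varphi(0)\|\le Me^{-\omega S}\varepsilon+\tfrac12M^2\varepsilon^2\int_0^S\|\varphi_x\|_{L^\infty}\,dt.$$
The integral is finite because $\varphi\in L^2(0,S;V)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\sigma(S)\le Me^{-\omega S}$. Hence $\omega\le\omega_*$. ∎

## 4. Illustrations and Limitations

### 4.1. Fourier Actuators

**Proposition 4.1.** *Let $\operatorname{Ran}B=H_N$ and $\alpha_N=\inf_{k>N}(q_k^4-q_k^2)$. Then*
$$\alpha_N-C_{\mathscr A}\le\omega_*\le\alpha_N .$$
*For fixed $L$, one has $\omega_*=\alpha_N-O(N^{-3})$ as $N\to\infty$.*

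*Proof.* For $a=0$ and $k>N$, the function $e^{-\lambda_kt}\sin q_kx$ is an invisible solution. This gives the upper bound. Every invisible solution satisfies $P_N\varphi=0$, so
$$-\tfrac12\tfrac d{dt}\|\varphi\|^2=\langle A\varphi,\varphi\rangle-\tfrac12\int(u_a)_x\varphi^2\le(C_{\mathscr A}-\alpha_N)\|\varphi\|^2. \tag{4.1}$$
This gives the lower bound.

For large $N$, write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is the component of wavenumber $N+1$. Only the Fourier coefficients of $(u_a)_x$ of order $\pm(2N+2)$ contribute to $\int(u_a)_x\varphi_1^2$. They are $O(N^{-3})$, because $\mathscr A$ is bounded in $H^4$. The gap $\Delta_N=\lambda_{N+1}-\lambda_{N+2}$ is of order $N^3$. The middle expression in (4.1) is therefore at most
$$-\alpha_N\|\varphi\|^2+CN^{-3}\|\varphi_1\|^2+2C_{\mathscr A}\|\varphi_1\|\|\varphi_2\|-(\Delta_N-C_{\mathscr A})\|\varphi_2\|^2 .$$
Young's inequality bounds this by $(-\alpha_N+CN^{-3})\|\varphi\|^2$. ∎

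The hypothesis of [8] provides a number $\eta$ with $0<\eta\le\alpha_N-C_{\mathscr A}$, and the rate stated there is $\eta/2$. Under that hypothesis, Theorem 3.9 applies with the same actuators at every rate in $(0,\eta)$. It requires neither the value of the delay, nor the full state, nor the reference.

The upper bound is also informative. For $L=22$ and $N=2$, the parameters simulated in [8], one has $\lambda_3>0$ and hence $\omega_*<0$. The convergence observed there for one reference cannot extend to (2.5) over the whole attractor, under any controller. These parameters lie outside the hypothesis of the theorem in [8].

### 4.2. A Fixed Number of Actuators

**Proposition 4.2.** *For every $L>0$ and $\omega>0$, there are six trigonometric actuators satisfying (2.2) for which $\omega_*>\omega$.*

*Proof.* For $j=1,\dots,4$, define $b_{2+j}\in H_n$ by $\langle\varphi,b_{2+j}\rangle=\partial_x^jP_n\varphi(0)$. Let $\sigma_n$ be the corresponding function $\sigma$. By (3.4), it suffices to show that $\sigma_n(1)\to0$.

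Otherwise, along a subsequence, there are invisible solutions $\varphi_n$ on $[0,1]$ with $\|\varphi_n(1)\|\le1$ and $\|\varphi_n(0)\|$ bounded below. A further subsequence converges in every $H^s$, for $t<1$, to a solution $\varphi$ of (3.3) with $\varphi(0)\ne0$. Since $J_0P_n\partial_x\varphi_n=0$, the limit satisfies $J_0\varphi_x=0$.

The function $\psi(t)=\varphi_x(1-t)$ solves the equation of Lemma 3.2(ii) with $\beta(t)=-u_a(1-t)$. Thus $\varphi_x=0$. As $\varphi$ has zero mean, $\varphi=0$, a contradiction. ∎

Six inputs and four sampled outputs therefore suffice for (3.12) on every torus and at every prescribed rate. The actuator profiles depend on $L$ and on the rate. By comparison, the design of [8] uses at least $2\lfloor L/2\pi\rfloor$ inputs.

### 4.3. Unpredictable Delays

An arbitrarily small but unpredictable variation prevents stability once the delay is long enough.

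**Proposition 4.3.** *Let $L>2\pi$, $\kappa>0$, and $r=e^{-\lambda_1\kappa}$. Let $D=n\kappa$, where the integer $n\ge2$ satisfies $2r^{n-1}<(1-r)^2$. Take $\tau=0$, $u_{\rm ref}=0$, $h=0$, and zero input history. Consider the delays that equal either $D$ or $D-\kappa$ on each interval $[k\kappa,(k+1)\kappa)$.*

*No deterministic causal controller ensures $\|w(t)\|+|U(t)|\le M\|w(0)\|$ with one constant $M$ for all $t\ge0$, all these delays, and all small $w(0)$. This remains true if the controller measures the full state and the past delay.*

*Proof.* Suppose that such a controller exists, and take $w(0)=\varepsilon b_1$. The coordinate $x=\langle w,b_1\rangle$ satisfies
$$\dot x=\lambda_1x+\langle BU(t-d(t)),b_1\rangle+O(\varepsilon^2),$$
uniformly in $t$ and $d$, with $\lambda_1>0$. Write the delay on the $k$th interval as $n_k\kappa$, and set
$$c_j=\int_0^\kappa e^{-\lambda_1s}\langle BU(j\kappa+s),b_1\rangle\,ds,$$
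so that $c_j=0$ for $j<0$. Boundedness of $x$ forces
$$x(k\kappa)+\sum_{i\ge0}r^ic_{k+i-n_{k+i}}=O(\varepsilon^2),\qquad k\ge0. \tag{4.2}$$

Let $S<\infty$ be the supremum of $|c_{j+1}-c_j|$ over all $j$ and all these delays. Compare two delays that differ only in $n_k$. By causality, they give the same $x(k\kappa)$ and the same $c_j$ for $j<k$. For $j\ge k$, their coefficients differ by at most $2S(j-k+1)$. Subtracting the two identities (4.2) gives
$$|c_{k-n+1}-c_{k-n}|\le2S\sum_{i\ge n-1}(i-n+2)r^i+O(\varepsilon^2)=\frac{2r^{n-1}}{(1-r)^2}\,S+O(\varepsilon^2).$$
Taking the supremum shows that $S=O(\varepsilon^2)$. Since $|c_j|\le(j+1)S$ for $j\ge0$, identity (4.2) with $k=0$ gives $\varepsilon=O(\varepsilon^2)$. This is impossible for small $\varepsilon$. ∎

## 5. Conclusion

For trigonometric actuators that include the first Fourier pair, uniform global exponential tracking on the KS attractor is governed by the single exponent $\omega_*$. When it is positive, every smaller positive rate is attainable from four sampled error measurements. The reference may be unknown, and the delay may be any unknown function sufficiently close to a given predictable family. Full information and the removal of the delay do not raise the supremum of the rates.

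The construction does not estimate the number of stored commands, the overshoot $M$, or the tolerance $\delta$, whereas the predictor law of [8] is explicit. Two further questions remain open: whether the endpoint rate $\omega_*$ is attained when finite, and whether actuating exactly the Fourier modes with $\lambda_k\ge0$ always gives $\omega_*>0$.
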